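\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks

\begin{document}

\title{Age of Gossip Under Timestomping:\\ A Short Proof by Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the fully connected Poisson gossip network of Kaswan and Ulukus, in which an oblivious adversary controls one of $n$ nodes and resets timestamps to the current time or to zero with fixed probabilities. We give a short proof of their result that this adversary can raise the expected age from order $\log n$ to order $n$. When the honest nodes are sorted by claimed timestamp, their expected true ages obey the equations of a line network, and one summation gives the age exactly for every $n\geq 2$. The formula shows that, among these attacks, the most damaging one marks every outgoing packet as new and every incoming gossip packet as old. It also shows that the age stays logarithmic whenever the infected node admits a fixed positive fraction of incoming gossip. Finally, for an adversary that intercepts the source link of one node and feeds that node at the full gossip rate, we recover the linear age from two comparisons of rates.
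\end{abstract}

\section{Introduction}

In a gossip network, a node that is offered a packet decides whether to keep it by comparing timestamps. With truthful timestamps this works very well: Yates \cite{YatesTimely,YatesGossip} showed that the expected age of information in a fully connected network of $n$ nodes is of order $\log n$. Kaswan and Ulukus \cite{KU} showed that forging timestamps at a single node, an attack called \emph{timestomping}, can make the age linear in $n$. They also found the most damaging forging probabilities, showed that the network recovers if the infected node listens to some gossip, and obtained linear age under a \emph{meddler in the middle} (MITM) attack. The survey \cite{Survey} describes related work.

The proofs known to us are those of \cite{KU} and its extended version \cite{KUlong}. They use a stochastic hybrid system (SHS) to relate the age of a set of $k$ nodes to the ages of a set of $k+1$ nodes and of the infected node. In \cite{KU}, this recursion is rescaled and unrolled under the approximation $\frac{1}{n-1}\approx\frac1n$. In \cite{KUlong}, it is unrolled three times to obtain different bounds, and a further induction gives the optimal attack. For the MITM attack, both papers use two coupled recursions and the same approximation.

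Our approach draws on several existing ideas. Indexing by freshness is used for parallel servers in \cite{YatesParallel,Javani}, and the insert-and-shift rule that results resembles the lookdown construction of \cite{DK}. Reference \cite{YatesLine} shows that each hop of a memoryless line network adds the reciprocal of its rate to the age. Averaging over ranks to obtain a harmonic sum is familiar from first passage percolation on the complete graph \cite{Janson}. Maranzatto and Michelen \cite{MM} analyze honest gossip by reversing time. We do not assume any result of these works.

In this paper, we sort the honest nodes by \emph{claimed} timestamp and follow the \emph{true} age at each rank. Rank $k$ only ever copies rank $k-1$, at a constant rate, so forged data enters through the first rank alone. Adding up the delays gives the exact age, see (\ref{eq:main}) and (\ref{eq:closed}), with no recursion over sets and no approximation. Suppose that the adversary marks an outgoing packet as new with probability $p$, and an incoming gossip packet as old with probability $q$. For fixed $p,q\in[0,1]$ and gossip rate $\lambda$, we show that the long-term expected age $v_1$ of an honest node satisfies
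\begin{align}\label{eq:summary}
\lambda v_1=\begin{cases}
\frac{p}{1+p}\,n+\log n+O(1), & q=1,\\[2pt]
(1+p)\log n+O(1), & q<1,
\end{cases}
\end{align}
compared with $\log n+O(1)$ without an adversary. We also show that $p=q=1$ maximizes $v_1$ for every $n$. This contains the node capture results of \cite{KU}, whose main text takes $p=q$. For the MITM attack of \cite{KU}, we use time reversal to prove $\frac n4\leq\lambda v_1\leq 2n$ for every $n\geq2$.

\section{System Model and SHS Characterization}

There is a source, node $0$, and there are $n\geq2$ user nodes. The source sends to each user at rate $\frac{\lambda}{n}$, and each user sends to each other user at rate $\frac{\lambda}{n-1}$, according to independent Poisson processes. A packet sent by the source has age zero and is stamped with the current time. A user stores one packet, and replaces it when offered one with a larger timestamp. At time $0$, all nodes hold a packet of age $0$ and timestamp $0$.

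The true age $X_i(t)$ is the time since the source generated the packet held by node $i$. We write $v_i(t)=\mathbb{E}[X_i(t)]$ and $v_i=\lim_{t\to\infty}v_i(t)$, and we will show that these limits exist. Logarithms are natural.

Nodes $1,\ldots,n-1$ are \emph{regular}, and node $n$ is \emph{infected}. A packet leaving node $n$ is stamped with the current time with probability $p$, and with $0$ otherwise. A gossip packet reaching node $n$ is stamped with $0$ with probability $q$, and with the current time otherwise. These choices are independent, and source packets are left alone. A packet stamped $0$ is never accepted, so we may ignore such transmissions. By Poisson thinning, node $n$ then overwrites each regular node at rate $\frac{p\lambda}{n-1}$, and is overwritten by each regular node at rate $\frac{(1-q)\lambda}{n-1}$.

From the SHS method we need only the basic drift identity. Let $Z(t)\in[0,t]$ be a function of the network state that grows at unit rate between transmissions. Let $Z^{ij}$ be the value it would take after a transmission on link $(i,j)$, whose rate is $\lambda_{ij}$. Then
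\begin{align}\label{eq:drift}
\frac{d}{dt}\mathbb{E}[Z]=1+\mathbb{E}\Big[\sum_{(i,j)}\lambda_{ij}\,(Z^{ij}-Z)\Big].
\end{align}
Indeed, $Z(t)$ equals $t$ plus the sum of its jumps, and link $(i,j)$ fires at rate $\lambda_{ij}$ independently of the past.

\section{Age Scaling with an Infected Node}\label{sec:capture}

Rank the regular nodes from $1$ to $n-1$ by decreasing timestamp, and let $Y_k(t)$ be the true age at rank $k$. Ties do not matter. Almost surely, each positive timestamp originates in a single transmission, so nodes with equal timestamps hold copies of the same packet.

Suppose that rank $i$ sends to rank $j$. If $i>j$, nothing changes. If $i<j$, the $j$th entry of the sorted list is deleted, and a copy of the $i$th entry is inserted just after position $i$. Hence, the new list is
\begin{align}\label{eq:shift}
Y_k'=\begin{cases}
Y_{k-1}, & i<k\leq j,\\
Y_k, & \text{otherwise}.
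\end{cases}
\end{align}
A packet from the source or the infected node carries the current time, and so goes to the head of the list. Thus, (\ref{eq:shift}) also covers these two senders if we give them rank $i=0$ and let $Y_0$ be the age of the packet sent, which is $0$ or $X_n$, respectively.

We now count the transmissions with $i<k\leq j$. There are $n-k$ possible receivers. Each of them hears from the senders with $i<k$ at total rate $\frac{(k-1)\lambda}{n-1}+\frac{p\lambda}{n-1}+\frac{\lambda}{n}$. Whatever the state, $Y_k$ is therefore reset to $Y_{k-1}$ at rate
\begin{align}\label{eq:rate}
\mu_k=\frac{n-k}{n-1}\,\lambda c_k,\qquad\text{where } c_k=k+p-\frac1n.
\end{align}
The infected node accounts for the fraction $p/c_1$ of $\mu_1$. Put $w_k(t)=\mathbb{E}[Y_k(t)]$ for $1\leq k\leq n-1$, and $w_0(t)=\frac{p}{c_1}v_n(t)$. By symmetry, $v_1(t)$ is the average of $w_1(t),\ldots,w_{n-1}(t)$. Applying (\ref{eq:drift}) to $Y_k$ and to $X_n$ gives
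\begin{align}
\dot w_k&=1+\mu_k(w_{k-1}-w_k),\label{eq:line}\\
\dot v_n&=1-\tfrac{\lambda}{n}v_n+(1-q)\lambda(v_1-v_n).\label{eq:infected}
\end{align}
This linear system converges to its equilibrium,\footnote{For $z=(w_1,\ldots,w_{n-1},v_n)$, the system is $\dot z=\mathbf{1}+Mz$. Here $M$ generates a Markov chain on $\{1,\ldots,n\}$ that is killed at a positive rate in states $1$ and $n$, and moves from every other state $k$ to $k-1$. The chain is eventually killed, so $e^{Mt}\to0$, and hence $z(t)\to-M^{-1}\mathbf{1}$.} and from now on all symbols denote limits.

By (\ref{eq:line}), $w_k=w_{k-1}+1/\mu_k$, as in a line network. The delay $1/\mu_k$ is incurred by $n-k$ of the $n-1$ ranks, so
\begin{align*}
v_1=w_0+\sum_{k=1}^{n-1}\frac{n-k}{n-1}\cdot\frac{1}{\mu_k}.
\end{align*}
The fraction $\frac{n-k}{n-1}$ cancels against (\ref{eq:rate}), which leaves
\begin{align}\label{eq:main}
\boxed{\;v_1=\frac{p}{c_1}\,v_n+\frac{h}{\lambda},\qquad h=\sum_{k=1}^{n-1}\frac{1}{c_k}.\;}
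\end{align}
Since $k-\frac12\leq c_k\leq k+1$, we have $h=\log n+O(1)$, uniformly in $p$.

The same count gives the benchmark without an adversary. In that case we rank all $n$ nodes, so that $w_0=0$ and $\mu_k=\frac{n-k+1}{n-1}\lambda(k-\frac1n)$. Averaging over the $n$ ranks gives
\begin{align}\label{eq:honest}
\lambda v_1=\frac{n-1}{n}\sum_{k=1}^{n}\frac{1}{k-\frac1n}=\log n+O(1).
\end{align}
We now read off the effect of the attack from (\ref{eq:main}).

\subsection{Case 1: $p>0$, $q=1$}

The infected node hears only the source, and (\ref{eq:infected}) gives $v_n=\frac n\lambda$. Hence,
\begin{align}\label{eq:linear}
\lambda v_1=\frac{pn}{1+p-\frac1n}+h=\frac{pn}{1+p}+\log n+O(1).
\end{align}
For $p=1$, this is $v_1=\frac{n}{2\lambda}+O(\log n)$. Together with (\ref{eq:honest}), it proves the main result of \cite{KU}.

\subsection{Case 2: $p=0$}

No packet of the infected node is accepted, and (\ref{eq:main}) gives $\lambda v_1=h=\log n+O(1)$ for every $q$. If also $q=0$, then (\ref{eq:infected}) gives $v_n=\frac{n}{n+1}(v_1+\frac1\lambda)$.

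\subsection{Case 3: General $p$ and $q$}

Let $d=\lambda(v_n-v_1)$. Equation (\ref{eq:main}) multiplied by $\lambda c_1$, and (\ref{eq:infected}) at equilibrium, can be written as
\begin{align}\label{eq:pair}
\frac{n-1}{n}\lambda v_1=c_1h+pd,\qquad d=\frac{n-\lambda v_1}{1+n(1-q)}.
\end{align}
Eliminating $d$ and using $n-1-c_1h=\sum_{k=1}^{n-1}\frac{k-1}{c_k}$, we obtain
\begin{align}\label{eq:closed}
\lambda v_1=n-\frac{\displaystyle\sum_{k=1}^{n-1}\frac{k-1}{k+p-\frac1n}}{\displaystyle\frac{n-1}{n}+\frac{p}{1+n(1-q)}}
\end{align}
for all $n\geq2$ and $p,q\in[0,1]$. In particular, $\lambda v_1\leq n$. The second equation of (\ref{eq:pair}) then gives $0\leq d\leq n-\lambda v_1$, that is, $v_1\leq v_n\leq\frac n\lambda$.\footnote{Since $\frac p2\leq\frac{p}{c_1}\leq p+\frac{1}{n-1}$, (\ref{eq:main}) now also gives the two-sided estimate of \cite{KU}, in the form $\frac h\lambda+\frac{p}{2}v_n\leq v_1\leq\frac{h+2}{\lambda}+pv_n$.}

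For fixed $q<1$, the same equation gives $0\leq d\leq\frac{1}{1-q}$. The first equation of (\ref{eq:pair}) therefore yields
\begin{align}\label{eq:log}
\lambda v_1=(1+p)\log n+O(1),\qquad v_n=v_1+O(1).
\end{align}
This completes the proof of (\ref{eq:summary}). Admitting any fixed positive fraction of incoming gossip keeps the age logarithmic at all nodes, even when $p=1$.

The optimal attack can be seen directly in (\ref{eq:closed}). The numerator is nonnegative and nonincreasing in $p$, and the denominator is nondecreasing in $p$ and in $q$. Thus, $v_1$ is nondecreasing in both probabilities, and is largest at $p=q=1$. This choice also gives $v_n$ its largest value, $\frac n\lambda$.

\section{Age Scaling Under the MITM Attack}

In the second model of \cite{KU}, all $n$ users gossip honestly, but the source link of node $n$ is diverted to an adversary $A$. The adversary receives source packets at rate $\frac\lambda n$. It sends its latest packet, stamped with the current time, to node $n$ at rate $\lambda$. Its expected age at time $s$ is $\frac n\lambda(1-e^{-\lambda s/n})$, which increases to $v_A=\frac n\lambda$. We claim that, for every $n\geq2$,
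\begin{align}\label{eq:mitm}
\frac{v_A}{4}\leq v_1\leq 2v_A,\qquad \frac{v_A}{2}\leq v_n\leq 2v_A.
\end{align}
The lower bounds are those of \cite{KU}, where each of two recursions contributes a factor $\frac12$. Once time is reversed as in \cite{MM}, each factor comes from comparing two rates.

Fix a user $i$ and a time $t$. Start with $S=\{i\}$ and read the transmissions backward from $t$. When a user outside $S$ sends into $S$, add that user to $S$. When the source or $A$ sends into $S$, stop. Since users keep the larger timestamp, the packet that node $i$ holds at time $t$ is, at each moment of this scan, the highest-stamped packet then held in $S$. The transmission that stops the scan carries the current time, so it delivers exactly this packet.

Let $T$ be the duration of the scan, and let $F$ be the event that $A$ stops it. The reversed links are independent Poisson processes. We continue them past time $0$, so that the law of $(T,\mathbf{1}_F)$ does not depend on $t$. Then
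\begin{align*}
X_i(t)=\begin{cases}
T+\mathbf{1}_F\,X_A(t-T), & T<t,\\
t, & T\geq t.
\end{cases}
\end{align*}
The process $X_A$ depends only on the link from the source to $A$, which the scan never uses. By independence and monotone convergence,
\begin{align}\label{eq:scan}
v_i=\mathbb{E}[T]+\mathbb{P}(F)\,v_A.
\end{align}
Node $i$ itself hears from the source or $A$ at rate at least $\frac\lambda n$. Hence, $\mathbb{E}[T]\leq v_A$, which gives the upper bounds in (\ref{eq:mitm}).

While $n\notin S$, node $n$ joins $S$ at rate $\frac{|S|\lambda}{n-1}$, and the scan stops at the smaller rate $\frac{|S|\lambda}{n}$. So node $n$ joins with probability at least $\frac12$. Once $n\in S$, the adversary stops the scan at rate $\lambda$, and the source stops it at the smaller rate $\frac{(|S|-1)\lambda}{n}$. So, from any such $S$, the event $F$ has conditional probability at least $\frac12$. Thus, $\mathbb{P}(F)\geq\frac14$ for $i=1$ and $\mathbb{P}(F)\geq\frac12$ for $i=n$, and (\ref{eq:scan}) gives the lower bounds in (\ref{eq:mitm}).

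\section{Numerical Results}

Table~\ref{tab:ages} evaluates the exact formulas of Section~\ref{sec:capture} for $\lambda=1$ and the three values of $p=q$ simulated in \cite{KU}. For $p=q=0.99$, the age at $n=100$ is comparable to that under the optimal attack. It falls far behind once $n(1-q)$ is large, as the denominator of (\ref{eq:closed}) predicts. As a check, take $n=3$ and $p=q=1$. Then (\ref{eq:linear}) gives $v_1=\frac95+\frac35+\frac38=\frac{111}{40}$, which is also the value obtained by solving the recursion of \cite{KU} without approximation.

\begin{table}[t]
\caption{Long-term expected ages for $\lambda=1$, rounded to one decimal.}
\label{tab:ages}
\centering
\begin{tabular}{c|cc|cc|cc}
 & \multicolumn{2}{c|}{$p=q=0$} & \multicolumn{2}{c|}{$p=q=0.99$} & \multicolumn{2}{c}{$p=q=1$}\\
$n$ & $v_1$ & $v_n$ & $v_1$ & $v_n$ & $v_1$ & $v_n$\\ \hline
100 & 5.2 & 6.1 & 38.9 & 69.5 & 54.4 & 100\\
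1000 & 7.5 & 8.5 & 94.5 & 176.8 & 506.7 & 1000\\
10000 & 9.8 & 10.8 & 114.4 & 212.3 & 5009.0 & 10000
\end{tabular}
\end{table}

\section{Conclusion}

Sorting by claimed timestamp reduces the fully connected network with one infected node to a line. The age of a regular node is then a harmonic sum plus an explicit fraction of the age of the infected node. Together with the equation of the infected node, this identity gives the linear age of \cite{KU}, the return to logarithmic age for fixed $q<1$, and the optimality of $p=q=1$ among attacks with fixed probabilities. The linear age under the MITM attack follows by tracing one packet backward and comparing rates twice.

\end{document}
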